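\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Aggregation paradoxes for infinitely many lifetimes]
{Aggregation paradoxes for infinitely many lifetimes: a M\"untz-type criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
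For finitely many lifetimes, the probabilities of failing first can be ranked
arbitrarily within every subset. We show that this is false for an infinite
sequence, and we determine what remains true. Given a set $K$ of integers
$k\ge2$, all ranking patterns on the subsets of $\N$ with cardinality in $K$
can be realized if and only if $S=\sum_{k\in K}1/k$ is finite. In that case
independent lifetimes suffice. Otherwise almost no assignment of winners can be
realized, whatever the dependence. For $a\in K$, and with dependence allowed,
the margin that can be guaranteed in one given set of size $a$, for all strict
patterns and any number of lifetimes, equals $e^{-2aS}$ up to factors depending
only on $a$.
\end{abstract}

\maketitle

\section{Introduction}

When several units are put on test together, one way of comparing them is to
ask which is most likely to fail first. Let $X_1,X_2,\ldots$ be their
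lifetimes, and assume that ties have probability zero. For a finite set $A$ of
indices and $j\in A$, the \emph{winning probability} $\alpha_j(A)$ is the
probability that $X_j$ is the smallest of the $X_i$, $i\in A$. In the language
of voting, it is the share of the vote obtained by $j$ in a plurality election
among the candidates in $A$. These numbers rank the elements of each $A$, and
the resulting collection of rankings is called a \emph{ranking pattern}.

For a finite number $m$ of units, no relation at all need hold among the
rankings of different sets. For pairs this is McGarvey's theorem \cite{McG},
and for sets of all sizes it is due to Saari \cite{Sa89,Sa95}. De Santis and
Spizzichino \cite{DS1} gave a constructive proof for strict patterns by means
of load-sharing models, and treated patterns with ties in \cite{DS2}.

The construction in \cite{DS1} starts from the set of all $m$ units and
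descends to smaller sets, each perturbation being much larger than the previous
ones. An infinite sequence of units offers no largest finite set to start from.
Nor can one pass to the limit, since all the failure rates in that construction
tend to $1$ as $m\to\infty$. This suggests the question studied here.
\emph{Can every ranking pattern be realized by an infinite sequence of
lifetimes? If not, for which sizes of the competing sets can the rankings be
prescribed freely?}

The first answer is negative, and the second is arithmetical. The rankings of
all the sets with cardinality in $K\subseteq\{2,3,\ldots\}$ can be prescribed
freely if and only if
\[
S(K):=\sum_{k\in K}\frac1k<\infty .
\]
Thus every paradox can occur when the number of competitors is always a perfect
square, but not when it is always a prime. The same sum has a meaning for
finitely many units. Suppose that a strict pattern has to be realized on the
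sizes in $K$, and that we want the winning probabilities in one given set of
size $a\in K$ to be well separated. In the worst case, as $m\to\infty$, the
best possible separation is $e^{-2aS(K)}$, up to factors depending only on $a$.

The earlier work known to us on paradoxes with infinitely many competitors
concerns pairs. Akin \cite{Akin} realizes tournaments by independent variables
and also discusses universal tournaments, and Rachar \cite{Rachar} studies
majority rule with countably many candidates. We claim no novelty for
$K=\{2\}$, where McGarvey's construction can simply be repeated with summable
weights. The condition on $S(K)$ is that of M\"untz's approximation theorem
(see \cite{BE}), which is known to govern the determination of a distribution
by its expected extreme order statistics (see \cite{Huang}). We borrow several
tools from M\"untz theory, and credit them where they are used.

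The paper is organized as follows. Section \ref{sec2} contains the definitions,
an inequality satisfied by all winning probabilities, and an explicit pattern
that no infinite sequence realizes. In Section \ref{sec3} we study
perturbations of independent exponential lifetimes, and show that independent
lifetimes realize every pattern when $S(K)<\infty$ (Theorem \ref{thm:indep}).
Section \ref{sec4} contains the criterion (Theorem \ref{thm:main}), its
strengthening to almost every choice of winners (Theorem \ref{thm:rigid}), and
the quantitative result (Theorem \ref{thm:margin}). The last of these is proved
after two lemmas on approximation by exponential sums. In Section \ref{sec5} we
discuss voting, more general families of sets, and the role of dependence.

\section{Notation, preliminaries, and statement of the problem}\label{sec2}

We write $\N=\{1,2,\ldots\}$, $[m]=\{1,\ldots,m\}$ and $[\infty]=\N$. By
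\emph{lifetimes} $\bX=(X_i)_{i\in[m]}$, where $m\le\infty$, we mean
non-negative random variables with $\PP(X_i=X_j)=0$ for $i\ne j$. The word
\emph{sequence} always refers to $m=\infty$. For a finite set $A$ and $j\in A$
we put
\[
\alpha_j(A)=\PP\Big(X_j=\min_{i\in A}X_i\Big),
\]
so that $\sum_{j\in A}\alpha_j(A)=1$. Throughout, $K$ is a non-empty subset of
$\{2,3,\ldots\}$ and
\[
\cP_K=\{A\subset\N:|A|\in K\}.
\]
For any $L\subseteq\N$ we write $S(L)=\sum_{k\in L}1/k$. The following notions
are those of \cite{DS1}, stated for a general family of sets.

\begin{definition}
Let $\cF$ be a family of finite subsets of $\N$, each with at least two
elements. A \emph{ranking pattern} $\bs$ on $\cF$ assigns to each $A\in\cF$ a
\emph{ranking function}, that is, a map $\sigma(A,\cdot)$ of $A$ onto an
initial segment of $\N$. It is \emph{strict} if all these maps are injective.
The pattern $\bs$ and the lifetimes $\bX$ are \emph{$p$-concordant} if
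\[
\sigma(A,i)<\sigma(A,j)\iff\alpha_i(A)>\alpha_j(A)
\qquad(A\in\cF,\ i,j\in A).
\]
We then also say that $\bX$ \emph{realizes} $\bs$.
\end{definition}

In a strict pattern, $j$ is \emph{first} in $A$ if $\sigma(A,j)=1$, and
\emph{last} if $\sigma(A,j)=|A|$. Under concordance these conditions imply
$\alpha_j(A)>1/|A|$ and $\alpha_j(A)<1/|A|$, respectively.

All our negative results come from averaging over the supersets of a given set.
Fix $A$ with $|A|=a\ge1$, an element $j\in A$, and a set $V$ of $n$ indices
disjoint from $A$. For $a\le k\le a+n$, let $\bar\alpha(k)$ be the average of
$\alpha_j(B)$ over the family
\[
\mathcal V_k=\{B:A\subseteq B\subseteq A\cup V,\ |B|=k\}.
\]
In particular $\bar\alpha(a)=\alpha_j(A)$. With
$E=\{X_j=\min_{i\in A}X_i\}$ and $R=|\{v\in V:X_v>X_j\}|$, we have
$\bar\alpha(k)=\EE\big[\one_E\binom{R}{k-a}\big]/\binom n{k-a}$. Comparing
sampling with and without replacement gives
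\begin{equation}\label{sampling}
\Big|\bar\alpha(k)-\EE\big[\one_E\,(R/n)^{k-a}\big]\Big|\le\frac{k^2}{n}.
\end{equation}

The next proposition combines the inclusion--exclusion inequalities of Block
and Marschak \cite{BM} with divided differences. The latter are used as in
Feller's approach to M\"untz's theorem \cite{Feller}.

\begin{prop}\label{prop:dd}
Let $a=k_0<k_1<\cdots<k_r\le a+n$, with $r\ge1$. There are numbers
$c_1,\ldots,c_r$, depending only on $k_0,\ldots,k_r$ and satisfying
$(-1)^sc_s>0$, such that for all lifetimes
\begin{equation}\label{dd}
\frac1a-\alpha_j(A)\le\frac1a\prod_{s=1}^r\Big(1-\frac a{k_s}\Big)
+\sum_{s=1}^rc_s\Big(\bar\alpha(k_s)-\frac1{k_s}\Big).
\end{equation}
\end{prop}

\begin{proof}
For a function $F$ and distinct nodes $x_0,\ldots,x_r$, let
\[
F[x_0,\ldots,x_r]=\sum_{s=0}^r\frac{F(x_s)}{\prod_{l\ne s}(x_s-x_l)}
\]
be the divided difference. We claim that
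$(-1)^r\bar\alpha[x_0,\ldots,x_r]\ge0$ for all integers
$a\le x_0<\cdots<x_r\le a+n$.

For consecutive nodes $k,\ldots,k+r$, this quantity multiplied by $r!$ equals
$\sum_{i=0}^r(-1)^i\binom ri\bar\alpha(k+i)$. List $V$ in a uniformly random
order, independent of $\bX$. By inclusion--exclusion, the sum is the
probability that $E$ occurs, the first $k-a$ units of the list outlive $j$, and
none of the next $r$ does. It is therefore non-negative. If the nodes are not
consecutive, take an integer $x\in(x_0,x_r)$ which is not a node. The usual
recursion for divided differences gives
\[
(x_r-x_0)F[x_0,\ldots,x_r]
=(x-x_0)F[x_0,\ldots,x_{r-1},x]+(x_r-x)F[x_1,\ldots,x_r,x],
\]
and the claim follows by induction on $x_r-x_0$.

Now put $c_s=\prod_{l=1}^r(k_l-a)\big/\prod_{l\ne s}(k_l-k_s)$ for
$0\le s\le r$. Then $c_0=1$, $(-1)^sc_s>0$, and the claim says that
$\sum_{s=0}^rc_s\bar\alpha(k_s)\ge0$. For $F(x)=1/x$ one has
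$(-1)^rF[k_0,\ldots,k_r]=1/(k_0\cdots k_r)$, whence
$\sum_{s=0}^rc_s/k_s=a^{-1}\prod_{s=1}^r(1-a/k_s)$. Subtracting gives
\eqref{dd}.
\end{proof}

\begin{corollary}\label{cor:alt}
Let $a\ge2$ and let $k_0,\ldots,k_r$ be as above. Suppose that $\bX$ realizes a
strict pattern in which, for $0\le s\le r$, the element $j$ is last in every
$B\in\mathcal V_{k_s}$ when $s$ is even, and first in every such $B$ when $s$
is odd. Then
\[
0<\frac1a-\alpha_j(A)\le\frac1a\prod_{s=1}^r\Big(1-\frac a{k_s}\Big).
\]
\end{corollary}

Indeed, every term of the sum in \eqref{dd} is then negative.

\begin{example}\label{ex:alt}
Rank the sets of even size by decreasing labels, and those of odd size by
increasing labels. The element $1$ is thus alternately last and first. If
$(X_1,\ldots,X_m)$ realizes this pattern on the subsets of $[m]$, $m\ge3$, then
\begin{equation}\label{finitealt}
0<\frac12-\PP(X_1<X_2)\le\frac12\prod_{k=3}^m\Big(1-\frac2k\Big)
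=\frac1{m(m-1)} .
\end{equation}
Hence no infinite sequence realizes the pattern, although each of its finite
restrictions is realized by a load-sharing model \cite{DS1}.

The bound \eqref{finitealt} is best possible. Take a uniformly random failure
order of $[m]$ and, whenever it ends with $1,2$, exchange these two units. This
lowers $\alpha_1(\{1,2\})$ by $1/(m(m-1))$ and changes the winning
probabilities of no other set. Mixing in a concordant model with an arbitrarily
small weight restores concordance.
\end{example}

The obstruction in this example uses all the cardinalities. Our problem is to
decide for which $K$ every pattern on $\cP_K$ can be realized, and with what
margins.

\section{Perturbed exponential models and related properties}\label{sec3}

We write $\widehat g(z)=\int_0^\infty e^{-zt}g(t)\,dt$, and
$g_T=\prod_{i\in T}g_i$ with $g_\emptyset=1$. All functions denoted by
$g,h,\phi,\chi,\psi$ are real. An \emph{interval} is a non-empty open
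subinterval of $(0,\infty)$.

\begin{definition}
A function $g\in C^1[0,\infty)$ is \emph{admissible} if $g(0)=0$ and
$|g|+|g'|\le1/2$. The \emph{perturbed exponential model} with admissible
functions $(g_i)_{i\in\N}$ consists of independent lifetimes with
$\PP(X_i>t)=e^{-t}(1+g_i(t))$.
\end{definition}

This is legitimate, because the density $e^{-t}(1+g_i-g_i')$ is positive.

\begin{lemma}\label{lem:formula}
In a perturbed exponential model, for $|B|=k$ and $j\in B$,
\[
\alpha_j(B)=\beta(B)+\sum_{T\subseteq B\setminus\{j\}}\gamma_{j,T}(k),
\qquad \gamma_{j,T}(k):=-\widehat{g_j'g_T}(k),
\]
where $\beta(B)$ does not depend on $j$.
\end{lemma}

\begin{proof}
By independence,
$\alpha_j(B)=\int_0^\infty e^{-kt}(1+g_j-g_j')\prod_{i\in B\setminus\{j\}}(1+g_i)\,dt$.
Take $\beta(B)=\int_0^\infty e^{-kt}\prod_{i\in B}(1+g_i)\,dt$ and expand the
remaining product.
\end{proof}

The size of the competing set thus enters as the argument of a Laplace
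transform. We shall make the effect of a perturbation on larger sets vanish
exactly, by placing zeros of the transform at their sizes. Compactly supported
functions with such zeros are classical, see Luxemburg and Korevaar \cite{LK}.
We include a short proof.

\begin{lemma}\label{lem:zeros}
Let $L\subseteq\N$ satisfy $S(L)<\infty$, and let $I$ be an interval.
\begin{itemize}
\item[(a)] There is $\phi\in C_c^\infty(I)$ such that the zeros of
$\widehat\phi$ in $[0,\infty)$ are exactly the points of $L$.
\item[(b)] There is $\chi\in C_c^\infty(I)$ such that $\widehat\chi=0$ on $L$
and $\chi=1$ on some subinterval of $I$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $[t_0-2\delta,t_0+2\delta]\subset I$ and a smooth non-zero
$\phi_0\ge0$ supported in $[t_0-\delta,t_0+\delta]$. Choose $N$ with
$2\pi\sum_{k\in L,\,k>N}1/k\le\delta$. Starting from $\phi_0$, for each
$k\in L$ in increasing order apply the operator $1-k^{-2}d^2/dt^2$ and, if
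$k>N$, also convolve twice with the uniform density on $[-\pi/k,\pi/k]$. The
supports remain in $[t_0-2\delta,t_0+2\delta]$. The step $k$ multiplies the
transform by
\[
M_k(z)=1-\frac{z^2}{k^2}\quad(k\le N),\qquad
M_k(z)=\Big(1-\frac{z^2}{k^2}\Big)
\Big(\frac{\sinh(\pi z/k)}{\pi z/k}\Big)^2\quad(k>N).
\]
For $k>N$ and real $x$ we have
$M_k(ikx)=(1+x^2)\sin^2(\pi x)/(\pi x)^2\in[0,1]$. This is clear for $|x|\ge1$,
and for $|x|\le1$ it follows from $0\le\sin(\pi x)/(\pi x)\le1-x^2$.

Since $M_k=1+O(k^{-2})$ on compact sets, $\prod_{k\in L}M_k$ converges and
vanishes only where a factor does. On the imaginary axis, the successive
transforms are dominated by one rapidly decreasing function. By Fourier
inversion, our functions converge uniformly, with all their derivatives, to
some $\phi\in C_c^\infty(I)$, and
$\widehat\phi=\widehat\phi_0\prod_{k\in L}M_k$. As $\widehat\phi_0>0$ on $\R$,
this proves (a).

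(b) Let $(t_1,t_1+3\delta)\subset I$, and apply (a) to $(t_1,t_1+\delta)$.
Since $\widehat\phi(0)\ne0$, we may assume that $\int\phi=1$. Then
$\chi=\phi*\one_{[0,2\delta]}$ has the required zeros and support, and equals
$1$ on $(t_1+\delta,t_1+2\delta)$.
\end{proof}

By nesting these functions we can isolate a single term of Lemma
\ref{lem:formula}.

\begin{lemma}\label{lem:nest}
Let $S(K)<\infty$, $A\in\cP_K$, $j\in A$, and let $I$ be an interval. There are
$h_i\in C_c^\infty(I)$, $i\in A$, such that for all $l\in A$,
$T\subseteq A\setminus\{l\}$ and $k\in K$,
\[
\widehat{h_l'h_T}(k)=
\begin{cases}
1&\text{if } l=j,\ T=A\setminus\{j\}\text{ and }k=|A|,\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Relabel so that $A=[a]$ and $j=a$. We define intervals $I_\theta$ for the words
$\theta$ in the letters $0,1$ of length $|\theta|\le a-1$, starting from
$I_\emptyset=I$. If $|\theta|\le a-2$, let $\chi_\theta\in C_c^\infty(I_\theta)$
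be given by Lemma \ref{lem:zeros}(b) with $L=K$. Let $I_{\theta0}$ and
$I_{\theta1}$ be subintervals of $I_\theta$ on which $\chi_\theta$ equals $0$
and $1$, respectively. If $|\theta|=a-1$, use Lemma \ref{lem:zeros}(a) to find
$\phi_\theta\in C_c^\infty(I_\theta)$ whose transform vanishes on
$K\setminus\{a\}$ and equals $1/a$ at $a$. Put
\[
h_p=\sum_{|\theta|=p-1}\chi_\theta\quad(1\le p\le a-1),\qquad
h_a=\sum_{|\theta|=a-1}\phi_\theta\prod_{p=1}^{a-1}(2\theta_p-1).
\]
Distinct words of the same length have disjoint intervals. Hence $h_p=\theta_p$
on $I_\theta$ whenever $|\theta|\ge p$.

If $T$ contains some $p>l$, then $h_p$ is supported where $h_l$ is locally
constant, so $h_l'h_T=0$. Suppose then that $T\subseteq[l-1]$. On each
$I_\theta$ with $|\theta|=l-1$, the function $h_T$ is the constant
$\theta_T=\prod_{p\in T}\theta_p$. For $l<a$ and $k\in K$ we obtain
$\widehat{h_l'h_T}(k)=\sum_\theta\theta_T\,k\,\widehat\chi_\theta(k)=0$. For
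$l=a$ we obtain
\[
\widehat{h_a'h_T}(k)=\one_{\{k=a\}}\sum_{\theta\in\{0,1\}^{a-1}}
\theta_T\prod_{p=1}^{a-1}(2\theta_p-1).
\]
The sum factorizes over $p$. The factor is $1$ for $p\in T$ and $0$ for
$p\notin T$.
\end{proof}

\begin{theorem}\label{thm:indep}
Let $S(K)<\infty$ and $0<\eta<1$. Every ranking pattern on $\cP_K$, strict or
not, is $p$-concordant with a sequence of independent lifetimes whose hazard
rates are smooth and take values in $[1-\eta,1+\eta]$.
\end{theorem}

\begin{proof}
There are countably many pairs $(A,j)$ with $j\in A\in\cP_K$. Assign to them
distinct intervals $I^{A,j}$ of the form $(n,n+1)$, $n\in\N$, and let
$h_i^{A,j}$ be the corresponding functions of Lemma \ref{lem:nest}. On
$I^{A,j}$ put
\[
g_j=\varepsilon_A\,\sigma(A,j)\,h_j^{A,j},\qquad
g_i=\varepsilon_Ah_i^{A,j}\quad(i\in A\setminus\{j\}),\qquad
g_i=0\quad(i\notin A).
\]
Outside these intervals let all the $g_i$ vanish. Choose $\varepsilon_A>0$ so
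small that $|g_i|+|g_i'|\le\eta/2$ on $I^{A,j}$ for all $i,j\in A$. The $g_i$
are then smooth and admissible, and the hazard rates $1-g_i'/(1+g_i)$ lie in
$[1-\eta,1+\eta]$.

Let $k\in K$. Split the integral defining $\gamma_{l,T}(k)$ over the intervals.
By Lemma \ref{lem:nest}, $I^{A,j}$ contributes only if $j=l$, $A=T\cup\{l\}$
and $|A|=k$, and it then contributes $-\varepsilon_A^k\sigma(A,l)$. Lemma
\ref{lem:formula} therefore gives
\[
\alpha_l(B)=\beta(B)-\varepsilon_B^{|B|}\,\sigma(B,l)\qquad(l\in B\in\cP_K),
\]
which proves concordance.
\end{proof}

This construction gives no useful control of the margins. To obtain such
control we use mixtures of perturbed exponential models, in which random signs
cancel the unwanted terms. For $L\subseteq\N$ with $S(L)<\infty$, consider the
Blaschke product
\[
b_L(z)=\prod_{k\in L}\frac{k-z}{k+z}.
\]
It is holomorphic for $\re z>-1$, and $|b_L(z)|\le1$ for $\re z\ge0$.

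\begin{prop}\label{prop:single}
For each $a\ge2$ there is $\kappa_a>0$ with the following property. Let
$|A|=a$, let $\sigma(A,\cdot)$ be a ranking function, and let
$L\subseteq\{a+1,a+2,\ldots\}$ satisfy $S(L)<\infty$. Then there is a law $Q_A$
for a sequence of lifetimes under which
\[
\alpha_i(A)-\alpha_j(A)=\kappa_a\,b_L(a)\,\big(\sigma(A,j)-\sigma(A,i)\big)
\qquad(i,j\in A),
\]
while $\alpha_j(B)=1/|B|$ for all $j\in B$ whenever $A\not\subseteq B$ or
$|B|\in L$.
\end{prop}

\begin{proof}
Let $\chi(t)=\frac18\big(1-(1-t)_+^2\big)$. It is admissible and equals $1/8$
for $t\ge1$. Let
\[
\psi(t)=\frac1{8\pi}\int_{\R}\frac{b_L(iy)\,e^{iy(t-1)}}{(1+iy)^3}\,dy .
\]
This function is real and $C^1$, and both $|\psi|$ and $|\psi'|$ are at most
$1/(4\pi)$. Closing the contour in the right half-plane shows that $\psi(t)=0$
for $t\le1$. So $\psi$ is admissible. By Fubini's theorem and Cauchy's formula,
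\[
\widehat\psi(k)=\frac{e^{-k}\,b_L(k)}{4(1+k)^3}\qquad(k>0).
\]

Choose $J$ uniformly in $A$. Independently, choose signs $(\zeta_i)_{i\in A}$
uniformly among those with product $1$. Given these choices, use the perturbed
exponential model with
\[
g_J=\zeta_J\,\frac{\sigma(A,J)}a\,\psi,\qquad
g_i=\zeta_i\chi\quad(i\in A\setminus\{J\}),\qquad g_i=0\quad(i\notin A).
\]
Let $Q_A$ be the resulting mixture.

The term $\gamma_{l,T}$ vanishes unless $T\cup\{l\}\subseteq A$. If the
inclusion is strict, the term has mean zero, because
$\prod_{i\in T\cup\{l\}}\zeta_i$ has mean zero. If $T\cup\{l\}=A$ and $l\ne J$,
it vanishes because $\chi'\psi=0$. If $T\cup\{l\}=A$ and $l=J$, then
$\gamma_{l,T}(k)=-8^{1-a}a^{-1}\sigma(A,l)\,k\,\widehat\psi(k)$. Averaging
Lemma \ref{lem:formula}, we find for $|B|=k$ and $l\in B$ that
\[
\alpha_l(B)-\EE\,\beta(B)=
\begin{cases}
-8^{1-a}a^{-2}\,k\,\widehat\psi(k)\,\sigma(A,l)&\text{if }l\in A\subseteq B,\\
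0&\text{otherwise.}
\end{cases}
\]
The assertions follow, with $\kappa_a=8^{1-a}e^{-a}/(4a(1+a)^3)$.
\end{proof}

\section{Existence of sequences concordant with ranking patterns, and size of
the margins}\label{sec4}

A \emph{choice of winners} on $\cP_K$ is a map $w$ with $w(B)\in B$ for all
$B\in\cP_K$. We say that $\bX$ \emph{realizes} $w$ if
$\alpha_{w(B)}(B)>\alpha_j(B)$ for all $B\in\cP_K$ and
$j\in B\setminus\{w(B)\}$. Our criterion is the following.

\begin{theorem}\label{thm:main}
For a non-empty $K\subseteq\{2,3,\ldots\}$, the following are equivalent.
\begin{itemize}
\item[(i)] $\sum_{k\in K}1/k<\infty$.
\item[(ii)] Every ranking pattern on $\cP_K$ is realized by a sequence of
independent lifetimes.
\item[(iii)] Every strict ranking pattern on $\cP_K$ is realized by some
sequence of lifetimes.
\item[(iv)] Every choice of winners on $\cP_K$ is realized by some sequence of
lifetimes.
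\end{itemize}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is Theorem \ref{thm:indep}, and
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. The implication
(iv)$\Rightarrow$(i) follows from the next result, which shows that failure is
typical in the divergent case.

\begin{theorem}\label{thm:rigid}
Let $S(K)=\infty$, and choose the $w(B)\in B$, $B\in\cP_K$, uniformly and
independently. Almost surely, every sequence of lifetimes satisfying
\begin{equation}\label{fairshare}
\alpha_{w(B)}(B)\ge\frac1{|B|}\qquad\text{for all }B\in\cP_K
\end{equation}
has $\alpha_j(A)=1/|A|$ for every finite $A\subset\N$ and every $j\in A$.
\end{theorem}

In particular, when $S(K)=\infty$, a strict pattern with independent uniform
rankings is almost surely not realizable.

We now state the quantitative result. Let $a\in K$ and $a\le m\le\infty$, and
define
\[
\Gamma_a(K,m)=\inf_{\bs}\ \sup_{\bX}\ \min_{1\le i<j\le a}
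\big|\alpha_i([a])-\alpha_j([a])\big| .
\]
Here $\bs$ ranges over the strict patterns on the subsets of $[m]$ with
cardinality in $K$. The supremum is over all $(X_i)_{i\in[m]}$ that realize
$\bs$, with arbitrary dependence, and it is $0$ if there are none. Thus
$\Gamma_a(K,m)$ is the margin that can be guaranteed in the one set $[a]$ while
the whole pattern is realized. Patterns can be extended and lifetimes can be
discarded, so $\Gamma_a(K,m)$ is non-increasing in $m\le\infty$.

\begin{theorem}\label{thm:margin}
For every $a\ge2$ there is a constant $C_a$ such that, for every $K$
containing $a$,
\[
C_a^{-1}e^{-2aS(K)}\le\Gamma_a(K,\infty)\le\lim_{m\to\infty}\Gamma_a(K,m)
\le C_a\,e^{-2aS(K)},
\]
with the convention $e^{-\infty}=0$.
\end{theorem}

\begin{example}
Take $a=2$ and let $r\to\infty$. The guaranteed pairwise margin
$\Gamma_2(K,\infty)$ has exact order $r^{-4}$ for $K=\{2,\ldots,r\}$. It has
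order $r^{-2}$ for the even numbers up to $r$ and, by Mertens' theorem, order
$(\log r)^{-4}$ for the primes up to $r$.
\end{example}

We first prove Theorem \ref{thm:rigid}. A choice of winners never declares an
element to be last, so Corollary \ref{cor:alt} does not apply. We get the same
effect on average by spreading the victories evenly among the other elements.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Fix $A$ with $|A|=a\ge2$, an element $j\in A$, an integer $r\ge1$ and a
rational $\eta>0$. Let $k_1<\cdots<k_r$ be the first $r$ elements of $K$ larger
than $a$. Call a set $V$, disjoint from $A$ and of size $n\ge k_r$, \emph{good}
if the following conditions hold for $1\le s\le r$.
\begin{itemize}
\item[(a)] If $s$ is odd, then $w(B)=j$ for all $B\in\mathcal V_{k_s}$.
\item[(b)] If $s$ is even, then for every linear order $\prec$ on $A\cup V$,
\[
\frac1{|\mathcal V_{k_s}|}\sum_{B\in\mathcal V_{k_s}}
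\Big(\one_{\{w(B)=\min_\prec B\}}
-\frac{\one_{\{j\ne\min_\prec B\}}}{k_s-1}\Big)\le\eta .
\]
\end{itemize}

For large $n$, these conditions are met by at least one assignment of the
finitely many values $w(B)$ involved. To see this for an even $s$, draw each
$w(B)$ uniformly from $B\setminus\{j\}$, independently. For a fixed order, the
summands in (b) are independent and centered, and each lies in an interval of
length $1$. Since $k_s-a\ge s\ge2$, for large $n$ there are
$\binom n{k_s-a}\ge\binom n2$ of them. By Hoeffding's inequality \cite{Hoef},
the probability that (b) fails for some order is at most
$(a+n)!\exp\big(-2\eta^2\binom n2\big)$, which tends to $0$.

Fix such an $n$ and return to the uniform choice of winners in the statement.
All sets $V$ of size $n$ disjoint from $A$ have the same positive probability
of being good. For disjoint sets $V$ these events are independent. So almost
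surely a good $V$ exists, and this holds simultaneously for the countably many
quadruples $(A,j,r,\eta)$.

Take $w$ with this property, lifetimes satisfying \eqref{fairshare}, and a good
$V$. For odd $s$, (a) gives $\bar\alpha(k_s)\ge1/k_s$. For even $s$, apply (b)
to the failure order and take expectations. This gives
\[
\frac1{k_s}\le\frac{1-\bar\alpha(k_s)}{k_s-1}+\eta,
\qquad\text{that is,}\qquad
\bar\alpha(k_s)-\frac1{k_s}\le(k_s-1)\eta .
\]
By Proposition \ref{prop:dd},
\[
\frac1a-\alpha_j(A)\le\frac1a\prod_{s=1}^r\Big(1-\frac a{k_s}\Big)
+\eta\sum_{s=1}^r|c_s|k_s .
\]
The $c_s$ do not depend on $V$ or $\eta$. Let $\eta\to0$ and then $r\to\infty$.
The product tends to $0$ because $S(K)=\infty$, so $\alpha_j(A)\ge1/a$. This
holds for every $j\in A$, and hence equality holds.
\end{proof}

We turn to Theorem \ref{thm:margin}. Corollary \ref{cor:alt} gives only an
upper bound of order $e^{-aS(K)}$. To double the exponent we use
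\eqref{sampling}, by which every non-negative polynomial on $[0,1]$ yields an
asymptotic inequality among winning probabilities. The next two lemmas produce
a suitable polynomial. Blaschke products and contour integrals are standard in
M\"untz approximation, see Newman \cite{Newman} and \cite{BE}. Here we also
need the approximation to be one-sided, with constants independent of the
exponents.

In the two lemmas, $a\ge2$ is fixed, and $C$ denotes positive constants which
depend only on $a$ and may change from line to line.

\begin{lemma}\label{lem:blaschke}
Let $L\subseteq\{a+1,a+2,\ldots\}$ with $S=S(L)<\infty$. For $0<x\le a+\frac12$
and $y\in\R$,
\[
C^{-1}e^{-2xS}\le|b_L(x+iy)|\le Ce^{-2xS}(1+|y|)^{2x}.
\]
\end{lemma}

\begin{proof}
We have
\[
|b_L(x+iy)|^2=\prod_{k\in L}\Big(1-\frac{4kx}{(k+x)^2+y^2}\Big),
\]
which is smallest at $y=0$. Since $x/k\le(2a+1)/(2a+2)$, we have
$\log\frac{k-x}{k+x}\ge-2x/k-C/k^3$. Summing gives the lower bound. For the
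upper bound, $\log(1-v)\le-v$ gives
\begin{align*}
\log|b_L(x+iy)|+2xS
&\le2x\sum_{k\in L}\frac{2kx+x^2+y^2}{k\,((k+x)^2+y^2)}\\
&\le C+2x\sum_{k=1}^\infty\frac{y^2}{k(k^2+y^2)} .
\end{align*}
By comparison with an integral, the last sum is at most
$1+\frac12\log(1+y^2)$.
\end{proof}

\begin{lemma}\label{lem:onesided}
For every finite $L\subseteq\{a+1,a+2,\ldots\}$ there are real numbers $d_k$,
$k\in L$, such that $f(t)=e^{-at}+\sum_{k\in L}d_ke^{-kt}$ satisfies
\[
f\ge0\ \text{ on }[0,\infty),\qquad\int_0^\infty f(t)\,dt\le Ce^{-2aS(L)} .
\]
\end{lemma}

\begin{proof}
Put $S=S(L)$, $\xi=a+\frac12$, $W(z)=(1+z)^2b_L(z)$, and
\[
\omega(u)=\min\{e^{-au},e^{u/4}\}\qquad(u\in\R).
\]
We shall approximate a positive bump located near $t=2S$, with an error which
is everywhere smaller than the bump.

\emph{Step 1: one exponential.} For $\lambda=\xi+iy$, $t\ge0$ and
$-\frac14\le x\le a$, let
\[
\Delta_\lambda(t)=\frac{W(\lambda)}{2\pi i}\int_{x-i\infty}^{x+i\infty}
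\frac{e^{-zt}}{(\lambda-z)W(z)}\,dz .
\]
The rational function $1/W$ is $O(|z|^{-2})$ at infinity. Its poles in
$\re z\ge-\frac14$ are the points of $L$, and they are simple. Closing the
contour to the right gives, whatever $x$,
\begin{equation}\label{residues}
\Delta_\lambda(t)=e^{-\lambda t}
-\sum_{k\in L}\frac{W(\lambda)}{(\lambda-k)W'(k)}\,e^{-kt}.
\end{equation}
We estimate the integral on the lines $x=a$ and $x=-\frac14$. On both,
$|\lambda-z|\ge\frac12$. By Lemma \ref{lem:blaschke} and the identity
$1/b_L(z)=b_L(-z)$, for real $v$ we have
\[
\frac1{|W(a+iv)|}\le\frac{Ce^{2aS}}{(1+|v|)^2},\qquad
\frac1{|W(-\frac14+iv)|}\le\frac{Ce^{-S/2}}{(1+|v|)^{3/2}} .
\]
The same lemma gives $|W(\lambda)|\le Ce^{-2\xi S}(1+|y|)^{2\xi+2}$. Taking the
better of the two lines, we obtain
\begin{equation}\label{Delta}
|\Delta_{\xi+iy}(t)|\le Ce^{-2\xi S}(1+|y|)^{2\xi+2}\,\omega(t-2S)
\qquad(t\ge0).
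\end{equation}

\emph{Step 2: superposition.} Fix a smooth $\rho:\R\to(0,\infty)$, depending
only on $a$, which equals $\omega$ outside $(-1,1)$. It is integrable, and
$\omega\le C\rho$. The function $e^{\xi u}(\rho(u)-e^{-au})$ vanishes for
$u\ge1$ and equals $e^{(\xi+1/4)u}-e^{u/2}$ for $u\le-1$. It is therefore a
Schwartz function. By Fourier inversion there is a Schwartz function $H$,
depending only on $a$, such that
\begin{equation}\label{rho}
\rho(u)=e^{-au}+\int_\R H(y)e^{-(\xi+iy)u}\,dy\qquad(u\in\R).
\end{equation}
Let $D>0$, to be chosen, and put $\tau=2S-D$. For $t\ge0$ define
\[
Z(t)=\int_\R H(y)e^{(\xi+iy)\tau}\Delta_{\xi+iy}(t)\,dy,\qquad
f(t)=e^{-a\tau}\big(\rho(t-\tau)-\re Z(t)\big).
\]
By \eqref{residues} and \eqref{rho}, $f$ has the required form. The integrals
giving the $d_k$ converge absolutely, since $|\lambda-k|\ge\frac12$ and
$W(\lambda)$ grows polynomially.

By \eqref{Delta} and the inequality $\omega(u-D)\le e^{aD}\omega(u)$,
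\[
|Z(t)|\le Ce^{-\xi D}\omega(t-\tau-D)\le Ce^{-D/2}\rho(t-\tau).
\]
Choose $D$, depending only on $a$, so that the last factor $Ce^{-D/2}$ is at
most $1$. Then $0\le f(t)\le2e^{-a\tau}\rho(t-\tau)$ for $t\ge0$, and
\[
\int_0^\infty f(t)\,dt\le2e^{aD}e^{-2aS}\int_\R\rho(u)\,du .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
The middle inequality is the monotonicity noted above.

For the lower bound we may assume that $S(K)<\infty$. Let $\bs$ be a strict
pattern on $\cP_K$. For each $A\in\cP_K$ take the law $Q_A$ of Proposition
\ref{prop:single} with $L=\{k\in K:k>|A|\}$. It ranks $A$ according to $\bs$,
and makes the winning probabilities equal in every other member of $\cP_K$.
Winning probabilities are linear in the law, so every mixture of the $Q_A$ with
positive weights realizes $\bs$. Give weight $\frac12$ to $A=[a]$. The margin
in $[a]$ is then $\frac12\kappa_ab_L(a)$, with $L=\{k\in K:k>a\}$. By Lemma
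\ref{lem:blaschke} and $S(L)\le S(K)$, this is at least
$C_a^{-1}e^{-2aS(K)}$.

For the upper bound, fix a finite $L\subseteq\{k\in K:k>a\}$ and take $f$ from
Lemma \ref{lem:onesided}. The polynomial $P(u)=1+\sum_{k\in L}d_ku^{k-a}$ is
non-negative on $[0,1]$. Let $m=a+n$ with $n$ large, and take $A=[a]$, $j=1$
and $V=[m]\setminus[a]$. Consider a strict pattern in which $1$ is last in $A$
and, for $k\in L$, is last in all $B\in\mathcal V_k$ if $d_k\ge0$ and first in
all of them if $d_k<0$.

Any lifetimes realizing this pattern satisfy $d_k\bar\alpha(k)\le d_k/k$ for
$k\in L$. With $\delta_n=n^{-1}\sum_{k\in L}|d_k|k^2$, inequality
\eqref{sampling} gives
\[
\alpha_1(A)+\sum_{k\in L}\frac{d_k}k
\ge\alpha_1(A)+\sum_{k\in L}d_k\bar\alpha(k)
\ge\EE\big[\one_EP(R/n)\big]-\delta_n\ge-\delta_n .
\]
Therefore
\[
\frac1a-\alpha_1(A)\le\frac1a+\sum_{k\in L}\frac{d_k}k+\delta_n
=\int_0^\infty f(t)\,dt+\delta_n .
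\]
Let $\mu$ be the margin in $A$. Since $1$ is last,
$1\ge a\,\alpha_1(A)+(a-1)\mu$, and so $\mu\le2(1/a-\alpha_1(A))$. Letting
$n\to\infty$, we obtain
\[
\lim_{m\to\infty}\Gamma_a(K,m)\le2Ce^{-2aS(L)} .
\]
Finally let $L$ increase to $\{k\in K:k>a\}$. The elements of $K$ not exceeding
$a$ contribute at most $\log a$ to $S(K)$, which only changes the constant.
\end{proof}

\section{Discussion and concluding remarks}\label{sec5}

For voting theory, an electorate on the candidate set $\N$ is a probability
measure on the linear orders of $\N$. A sequence of lifetimes defines an
electorate through its failure order. Conversely, a random order $\prec$ is the
failure order of the lifetimes $X_i=\sum_{l\preceq i}2^{-l}$. Theorem
\ref{thm:main} therefore says for exactly which sets of election sizes Saari's
theorem on plurality voting extends to countably many candidates.

Theorem \ref{thm:margin} also applies to ordinary elections. For finite $m$,
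concordance with a strict pattern is an open condition on the law of the
failure order, and rational laws correspond to finite sets of voters. Hence
$\Gamma_a(K,m)$ is unchanged if the supremum is restricted to finite
electorates of arbitrary size. Every strict pattern can occur for every finite
$m$, but if $S(K)=\infty$ some patterns force a given election arbitrarily
close to a tie as $m$ grows.

The criterion extends to families which are not defined by cardinalities alone.
Let $\cF$ be a family of finite subsets of $\N$, each with at least two
elements. For $A\in\cF$ put
\[
K(A)=\{|B|:B\in\cF,\ B\supsetneq A\}.
\]
Call $\cF$ \emph{closed} if it contains every set $B'$ such that
$A\subseteq B'\subseteq B$ and $|B'|\in K(A)$ for some $A,B\in\cF$.

\begin{prop}\label{prop:families}
If $S(K(A))<\infty$ for every $A\in\cF$, then every ranking pattern on $\cF$ is
realized by a sequence of lifetimes. If $\cF$ is closed, this condition is also
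necessary, even for the realizability of all strict patterns.
\end{prop}

\begin{proof}
For sufficiency, mix with positive weights the laws $Q_A$, $A\in\cF$, given by
Proposition \ref{prop:single} with $L=K(A)$.

For necessity, let $K(A)=\{k_1<k_2<\cdots\}$ have divergent reciprocal sum, put
$k_0=|A|$, and fix $j\in A$. Take a strict pattern in which $j$ is last in the
supersets of $A$ of size $k_s$ for even $s$, and first in them for odd $s$.
Given $r$, choose $B\in\cF$ with $B\supset A$ and $|B|=k_r$, and put
$V=B\setminus A$. Since $\cF$ is closed, it contains
$\mathcal V_{k_0},\ldots,\mathcal V_{k_r}$. Corollary \ref{cor:alt} then
applies to any realization, and gives a contradiction as $r\to\infty$.
\end{proof}

Suppose for instance that $\cF$ is hereditary, in the sense that it contains
all subsets of size at least two of its members. Then all patterns on $\cF$ are
realizable if and only if, for each pair of units, the members of $\cF$
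containing that pair have bounded size. For such families, in contrast with
Theorem \ref{thm:main}, dependence can be indispensable.

\begin{example}
Let $V_1,V_2,\ldots$ be disjoint subsets of $\N\setminus\{1,2\}$ with
$|V_n|=n$. Let $\cF$ be the hereditary family generated by $\{1,2\}$ and the
sets $\{1\}\cup V_n$ and $\{2\}\cup V_n$. Every pair lies in finitely many
members, so every pattern on $\cF$ is realizable. Consider a pattern which
ranks $\{1,2\}$ strictly and ties all the elements in every other member.

Suppose that independent lifetimes realize it. For $i=1,2$ let
$R_{i,n}=|\{v\in V_n:X_v>X_i\}|$. By \eqref{sampling} with $A=\{i\}$, we have
$\EE(R_{i,n}/n)^{k-1}\to1/k$ for all $k$. So $R_{i,n}/n$ converges in law to
the uniform distribution on $[0,1]$. Let
$G_n(t)=n^{-1}\sum_{v\in V_n}\PP(X_v>t)$. Independence gives
$\EE\big(R_{i,n}/n-G_n(X_i)\big)^2\le1/(4n)$. Hence $(G_n(X_1),G_n(X_2))$
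converges in law to a pair of independent uniform variables. Since $G_n$ is
non-increasing,
\[
\PP(X_1<X_2)\ge\PP\big(G_n(X_1)>G_n(X_2)\big)\longrightarrow\tfrac12 .
\]
The same holds with $1$ and $2$ exchanged. So $\PP(X_1<X_2)=\frac12$, a
contradiction.
\end{example}

The lower bound in Theorem \ref{thm:margin} was also obtained with dependent
lifetimes. We do not know whether independent lifetimes attain the same order.

\end{document}
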